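\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{Shannon capacity of regenerative channels with random mode mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the Shannon capacity of a line with $R$ optimally chosen nonlinear regenerators, in which every span adds Gaussian noise and mixes $n$ modes by an independent Haar-random unitary matrix. The limit is $n\to\infty$ at fixed $R$. The transmitter and the receiver know the matrices. The regenerators have no memory between time slots, and their settings hold $o(n^2)$ bits about the matrices. The capacity per mode is then given by the root of a quadratic equation. The formula holds at every signal-to-noise ratio (SNR) for regenerators with saturating output, and for $\SNR\ge7$ under a mean power constraint alone. For every $R$, the gain over the linear Gaussian channel is less than one bit per mode, and this constant is sharp. Settings of order $n^2$ bits suffice to reach the capacity of the noisiest single span.
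\end{abstract}

\maketitle

In a line of linear amplifiers the noise of all spans adds up, and the rate per complex mode is limited by Shannon's formula $\ln(1+S/N)$ \cite{Shannon}. Nonlinearity alone need not lift this limit: the same bound holds for the split-step model of lossless fibre, whose nonlinear step preserves entropy and energy \cite{KYK}. A regenerator is different, because it contracts the neighbourhood of each alphabet point and so removes noise. Turitsyn and Turitsyn \cite{TT} showed that hard-decision regenerators give capacity above the linear limit. Sorokina and Turitsyn \cite{ST13,ST14} found that the gain grows without bound with the number of regenerators, and that smooth filters such as $x+\alpha\sin\beta x$ give a gain with no in-line decoder. Limits on very long chains of finite-dimensional relays were obtained in \cite{NFT,PW}.

These gains rely on the signal reaching each regenerator in the coordinates in which it left the previous one. In a multimode fibre with strong coupling it does not. Each span acts as a large random unitary matrix \cite{WF,HK}, which is normally undone only at the ends of the line. Linear amplifiers are indifferent to such mixing, but a regenerator no longer finds the signal near its alphabet. One may therefore ask how much of the regenerative gain survives. The question is delicate because a transmitter that knows the matrices can select signals whose rotated images fall near the attractors of many regenerators at once.

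The closest earlier work concerns oblivious relays, which do not know the codebook in use \cite{SSSK,EZCS}. There the codebook is randomized so that the relay sees a signal of prescribed law, and the steering just described is excluded. Our main tool is Courtade's strong entropy power inequality \cite{Courtade}. It extends an inequality of Courtade and Jiao for Gaussian sources \cite{CJ}, which is the model for Lemma~\ref{span} below.

In this Letter we determine the capacity of such a line exactly, in the limit of many modes. We show that any fixed number of regenerators gains less than one bit per mode, unless their settings hold of order $n^2$ bits about the mixing. This is as much as is needed to store the matrices themselves to fixed accuracy.

Consider a line with spans $k=0,\dots,R$, separated by $R\ge1$ regenerators. In each time slot the signal is a vector in $\mathbb{C}^n$, and
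\begin{equation}\label{model}
Y_k=U_kX_k+Z_k\quad(0\le k\le R),\qquad X_k=T_k(Y_{k-1})\quad(1\le k\le R).
\end{equation}
The noises $Z_k$ are independent, white and circularly symmetric Gaussian, with variance $N_k>0$ per mode. The matrices $\bU=(U_0,\dots,U_R)$ are independent and Haar distributed on the unitary group. They are drawn once and are the same in all slots. Each transfer function $T_k$ is an arbitrary Borel map of $\mathbb{C}^n$, which may also use fresh private randomness. We call $T=(T_1,\dots,T_R)$ a \emph{design}. As in \cite{ST13}, $\SNR=S/N$ with $N=\sum_kN_k$. For given $\bU$ and $T$, the capacity in nats per mode is
\begin{equation}\label{Cdef}
C(\bU,T)=\frac1n\sup I(X_0;Y_R).
\end{equation}
The supremum is over input laws for which $\E\|X_k\|^2\le nS$ for all $k$, and is zero if there are none. Since it is taken for given $\bU$, both terminals know the mixing. A design is \emph{saturating} if $\|T_k(y)\|^2\le nS$ always holds. For such a design only the constraint on $X_0$ remains.

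To state the result, put
\[
\rho_k=\frac{S}{S+N_k},\qquad \varepsilon_k=1-\rho_k,\qquad a_k=\prod_{j<k}\rho_j,\qquad b_k=\prod_{j>k}\rho_j .
\]
Let $q_k$ be the larger root of
\begin{equation}\label{quad}
\Phi_k(q)=q^2-\varepsilon_kq-\rho_k(1-a_k)(1-b_k),
\end{equation}
and define
\begin{equation}\label{Cstar}
q_*=\max_{0\le k\le R}q_k,\qquad C_*=-\ln q_* .
\end{equation}

\begin{theorem}\label{main}
Fix $R$, $S$, $N_0,\dots,N_R$ and $\eta>0$.

(i) There are saturating designs $T^{(n)}$, not depending on $\bU$, such that $\mathbb{P}\{C(\bU,T^{(n)})\ge C_*-\eta\}\to1$ as $n\to\infty$.

(ii) There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every saturating design $T$,
\begin{equation}\label{tail}
\mathbb{P}\{C(\bU,T)>C_*+\eta\}\le e^{-cn^2}.
\end{equation}
If $\SNR\ge7$, the same holds for every design, saturating or not.
\end{theorem}

The exponent $n^2$ makes the theorem apply to regenerators that are tuned to the fibre. Suppose a designer sees $\bU$ and picks the best design from a catalogue, fixed in advance, of $e^{o(n^2)}$ designs covered by part (ii). By the union bound, the capacity is still at most $C_*+o(1)$ with probability tending to one. One example is the sine filter of \cite{ST13}, with $\alpha$, $\beta$ and a gain chosen from polynomially many values, separately for every quadrature and node. Another is any circuit of $o(n^2/\ln n)$ nonlinear two-mode elements, each with polynomially many settings. The order $n^2$ cannot be raised, as ordinary decode-and-forward shows.

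\begin{theorem}\label{tuned}
For the same fixed parameters there is $c'<\infty$ with the following property. For all large $n$ there is a catalogue of at most $e^{c'n^2}$ saturating designs such that, for every $\bU$, one of them has $C(\bU,T)\ge\min_k\ln(1+S/N_k)-\eta$.
\end{theorem}

By data processing no design exceeds this minimum. For equal spans it is $\ln(1+(R+1)\SNR)$. From now on we take $S=1$.

We first extract the \emph{one-bit limit} from Eq.~(\ref{quad}). Put $w=(\rho_0\cdots\rho_R)^{1/2}$. Substitution, using $a_k\rho_kb_k=w^2$, gives
\begin{equation}\label{values}
\begin{gathered}
\Phi_k(1-w)=\frac{(w-a_k)(w-\rho_ka_k)}{a_k},\\
\Phi_k(1-a_k)=(1-a_k)(\rho_kb_k-a_k),\qquad \Phi_k(1-b_k)=(1-b_k)(\rho_ka_k-b_k).
\end{gathered}
\end{equation}
The smaller root of $\Phi_k$ is not positive. Hence $q_k\ge1-w$ exactly when $\rho_ka_k\le w\le a_k$. Some span satisfies this condition, because the partial products of the $\rho_j$ fall from $1$ to $w^2$. So any index $m$ with $q_m=q_*$ satisfies it, which is equivalent to
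\begin{equation}\label{median}
\rho_ma_m\le b_m,\qquad \rho_mb_m\le a_m .
\end{equation}
We fix such an $m$ and call it the central span. Since $q_*\ge1-w$ and $w^2\le1/(1+N)$,
\begin{equation}\label{onebit}
C_*\le-\ln(1-w^2)+\ln(1+w)<\ln(1+\SNR)+\ln2 .
\end{equation}
For equal spans and odd $R$ we have $q_*=1-w$, and the gain tends to $\ln 2$, one bit, at high SNR. For three equal spans at high SNR, $q_*\sim N_0(1+\sqrt5)/2$. Two optimal regenerators thus reduce the effective noise from $3N_0$ to the golden ratio times $N_0$.

We shall also need the bound
\begin{equation}\label{qsmall}
q_*\le1-w^2\le N .
\end{equation}
It holds because $1-w^2\ge1-b_k$ and $1-w^2-\varepsilon_k\ge\rho_k(1-a_k)$, so that $\Phi_k(1-w^2)\ge0$ for all $k$.

As a reference system, consider \emph{regenerators tuned to the mixing}.

\emph{Proof of Theorem~\ref{tuned}.} Fix a small $\gamma>0$. For span $k$, draw the codewords independently and uniformly from the sphere of radius $\sqrt n$, and decode by the largest real inner product. Suppose $x$ is sent, $\mathrm{Re}\langle x,Z_k\rangle\ge-\gamma n$, and every other codeword $x'$ has $|\langle x',x+Z_k\rangle|<(1-3\gamma)n$. Then $x+Z_k+e$ is decoded correctly for all $e$ with $\|e\|\le\gamma\sqrt n$.

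With probability tending to one, the first condition holds and $\|x+Z_k\|^2\le n(1+N_k+\gamma)$. In that case a given $x'$ violates the second condition with probability at most $[1-(1-3\gamma)^2/(1+N_k+\gamma)]^{n-1}$. For small $\gamma$, every span therefore has a code of rate $\min_j\ln(1+1/N_j)-\eta/2$ that tolerates all such $e$ with vanishing average error.

The unitary group has a $\gamma$-net in operator norm with at most $(1+2/\gamma)^{2n^2}$ points. Let regenerator $k+1$ apply the inverse of the net point nearest to $U_k$, decode, and encode for the next span. This uses at most $(1+2/\gamma)^{2n^2R}$ designs. The error probabilities of the spans add, and Fano's inequality gives the claim. \eop

Next we construct \emph{regenerators that know nothing of the mixing} and reach $C_*$. All but two of them are linear amplifiers. The transmitter uses the surplus capacity of the first part of the line to tell regenerator $m$ which of many equivalent codewords to launch. It picks one whose rotated image falls near an attractor of regenerator $m+1$. The ingredients are multicoding \cite{GP}, partial decoding with compression \cite{CEG}, and rejection sampling \cite{HJMR}.

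\emph{Proof of Theorem~\ref{main}(i).} We build a code of rate arbitrarily close to $C_*$, with terminals depending on $\bU$ and regenerators not, whose error probability averaged over $\bU$ tends to zero. Markov's and Fano's inequalities then give the claim. It is enough that the transmitted vectors have energy at most $n$, and the regenerated ones at most $n(1+o(1))$ with probability tending to one. Indeed, $C_*$ is continuous in $S$. So we may run the scheme at a slightly lower power and replace any output that is too large by zero.

Suppose the regenerators between spans $i$ and $j$ are the amplifiers $T_{k+1}(y)=\sqrt{\rho_k}\,y$. Then
\[
\sqrt{\rho_j}\,Y_j=\sqrt{\rho_i\cdots\rho_j}\;U_j\cdots U_iX_i+\text{white Gaussian noise of variance }1-\rho_i\cdots\rho_j ,
\]
and the energy condition propagates along this stretch. Its capacity is $-\ln(1-\rho_i\cdots\rho_j)$. The unitary factor can be removed by the transmitter if $i=0$, and by the receiver if $j=R$. Use Gaussian channel codes with vanishing maximal error. Then the transmitter can send regenerator $m$ any message of rate below $-\ln(1-a_m)$. Likewise, regenerator $m+1$ can send the receiver any message of rate below $-\ln(1-b_m)$.

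In four boundary cases, one decoding regenerator between two such stretches already reaches $C_*$, by Eqs.~(\ref{quad}), (\ref{values}) and (\ref{median}). If $m=0$ or $\rho_ma_m=b_m$, decode at regenerator $m+1$. If $m=R$ or $\rho_mb_m=a_m$, decode at regenerator $m$.

In all other cases $q_*$ is strictly larger than each of the positive numbers $1-a_m$, $1-b_m$ and $\varepsilon_m$. Define $\nu$ and $t$ by
\[
\frac{\nu}{\nu+N_m}=\frac{\rho_m(1-a_m)}{q_*},\qquad \rho_m\nu e^{-t}=q_*-\varepsilon_m .
\]
Then $0<\nu<1$. The equation $\Phi_m(q_*)=0$ gives $\rho_m(\nu+N_m)e^{-t}=1-b_m$. Hence $q_*-(1-b_m)=\varepsilon_m(1-e^{-t})$, and so $t>0$.

Introduce scalar complex Gaussian variables $v,s,y,\hat y$. Here $v$, $s-v$ and $y-s$ are independent, with variances $1-\nu$, $\nu$ and $N_m$. The variable $\hat y$ is $y-v$ plus independent noise, chosen so that $I(y-v;\hat y)=t$. Then
\[
I(v;s)=-\ln\nu,\qquad I(v;y)=-\ln[\rho_m(\nu+N_m)],\qquad I(s;\hat y|v)=\ln\frac{\nu+N_m}{N_m+\nu e^{-t}}=\ln\frac{\rho_m(\nu+N_m)}{q_*},
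\]
and therefore
\begin{equation}\label{rates}
I(v;y)+I(s;\hat y|v)=C_*,\qquad I(s;v,\hat y)=-\ln(1-a_m),\qquad I(v;y)+t=-\ln(1-b_m).
\end{equation}

We use two standard operations. Let $(g,g')$ consist of $n$ independent copies of a pair with mutual information $I$, let $\iota(g;g')$ be its information density, and fix a small $\gamma>0$.

A pair \emph{passes the test} if $\iota>n(I-\gamma)$. The true pair passes with probability tending to one. If either member is fixed and the other is an independent sample from its marginal, the pair passes with probability at most $e^{-n(I-\gamma)}$.

To \emph{select} a partner for $g$, take a list of $e^{n(I+2\gamma)}$ independent samples of $g'$, each with an independent uniform mark in $[0,1]$. Choose the first entry with $\text{mark}\le e^{\iota-n(I+\gamma)}\le1$, or the first entry of the list if none qualifies. Let $\pi(g)$ be the probability that $\iota\le n(I+\gamma)$ under the true conditional law of $g'$. The probability that no entry qualifies is at most $\exp(-e^{n\gamma}\pi(g))$. A qualifying entry has the true conditional law, conditioned on an event of probability $\pi(g)$. Since $\E\pi(g)\to1$, the selected pair is within $o(1)$ of the true pair in total variation.

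Draw three independent lists, with marks, from the $n$-fold laws of $v$, $s$ and $\hat y$. Denote them by $v(i)$, $x(j,l)$ and $\hat y(h)$. The indices $i,j,l,h$ take respectively
\[
e^{n(I(v;y)-3\gamma)},\qquad e^{n(I(s;\hat y|v)-4\gamma)},\qquad e^{n(I(v;s)+2\gamma)},\qquad e^{n(t+2\gamma)}
\]
values, rounded up. The message is $(i,j)$, of rate $C_*-7\gamma$. It is sent as follows.
\begin{enumerate}
\item The transmitter selects a partner for $v(i)$ from the list $U_mx(j,l)$, $l=1,2,\dots$, and sends $(j,l)$ to regenerator $m$. That regenerator launches $x(j,l)$.
\item Regenerator $m+1$ finds the unique $i$ for which $(v(i);Y_m)$ passes the test. It selects a partner $\hat y(h)$ for $Y_m-v(i)$ and sends $(i,h)$ to the receiver.
\item The receiver finds the unique $j$ for which $(U_mx(j,l');v(i),\hat y(h))$ passes the test for some $l'$.
\end{enumerate}
By Eq.~(\ref{rates}), the rates of $(j,l)$ and $(i,h)$ are below the capacities of their stretches.

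Fix $\bU$ and average over the lists. We bound the probability of a first error, so each step may be analysed with the correct earlier indices. The rotated list $U_mx(j,l)$ has the same law as the original one. Hence $(v(i),U_mx(j,l),Y_m,\hat y(h))$ is within $o(1)$ in total variation of $n$ copies of $(v,s,y,\hat y)$. With probability tending to one, the true indices pass their tests and the energy condition holds.

A false $v(i')$ is independent of $Y_m$, so some false $i'$ passes with probability $O(e^{-2n\gamma})$. A false row $j'$ is independent of $(v(i),\hat y(h))$, so some false row passes with probability $O(e^{-n\gamma})$. All these bounds are uniform in $\bU$. Averaging over $\bU$, we can fix the lists and marks once and for all. \eop

We turn to the \emph{upper bound}. To be steered into later regenerators, the signal must carry information about the matrices still ahead of it. That information passes through the same noise as the message, and the next lemma bounds their sum across one span. We state it for $K$ time slots that share one matrix. This will spread any $o(n^2)$ bits of tuning over $nK$ symbols.

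We use the strong entropy power inequality in the following form \cite[Theorem 2]{Courtade}. Let $\tilde X,\tilde Z\in\mathbb{C}^d$ be independent given $Q$, with $\tilde Z$ conditionally Gaussian, and put $\tilde Y=\tilde X+\tilde Z$. If $\tilde X\to\tilde Y\to V$ is a Markov chain given $Q$, then
\begin{equation}\label{epi}
e^{[h(\tilde Y|Q)-I(\tilde X;V|Q)]/d}\ge e^{[h(\tilde X|Q)-I(\tilde Y;V|Q)]/d}+e^{h(\tilde Z|Q)/d}.
\end{equation}
Below, $\|\cdot\|$ is the Frobenius norm and $D$ is relative entropy. A scalar added to a matrix stands for a multiple of the identity.

\begin{lemma}\label{span}
Let $d=nK$. Let an $n\times K$ matrix $X$ with $\E\|X\|^2\le d$, a unitary matrix $U$ and a variable $A$ have any joint law. Let $Y=UX+Z$, where $Z$ is independent white Gaussian noise of variance $N_k$, and let $V$ be generated from $(Y,A)$. Put $\kappa=\E D(P_{U|X,A}\|\mathrm{Haar})$, and suppose that $\theta\in(0,1]$ satisfies
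\[
d\ln(1/\theta)\ge I(Y;V|A)+\kappa .
\]
Define
\[
\lambda=\frac{\theta}{\theta+N_k},\qquad f(p)=\ln(\max\{p,\theta\}+N_k)-\lambda\ln\max\{p,\theta\},
\]
and let $p_1,\dots,p_K$ be the eigenvalues of $G=X^\dagger X/n$. Then, as $K/n\to0$,
\begin{equation}\label{spaneq}
\frac{I(X;V|U,A)+I(A;Y)}{d}\le-\ln(\varepsilon_k+\rho_k\theta)+\frac1K\E\sum_i[f(p_i)-f(1)]+O\big((K/n)^{1/3}\big).
\end{equation}
The bound on the last term depends only on $N_k$.
\end{lemma}

\emph{Proof.} Put $\tau=(K/n)^{2/3}$ and $N'=N_k-\tau$. We may assume $\tau\le\min\{1,N_k/2\}$. Note that $f(1)=\ln(1+N_k)$ and
\begin{equation}\label{fprime}
f'(p)=\frac{(1-\lambda)(p-\theta)_+}{p(p+N_k)},\qquad 0\le f'(p)\le\frac1{p+N_k}.
\end{equation}

\emph{Rounding the Gram matrix.} Expand $F=G^{1/2}$ in an orthonormal basis of the $K^2$-dimensional real space of Hermitian matrices. Round each coordinate to the nearest multiple of $\tau/\sqrt K$. Call the result $\hat F$ and its vector of integer labels $J$. Then $\|F-\hat F\|\le\tau\sqrt K$. By the Hoffman--Wielandt inequality, the ordered eigenvalues $s_i=\sqrt{p_i}$ of $F$ and $\hat s_i$ of $\hat F$ satisfy
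\begin{equation}\label{HW}
\sum_i|s_i-\hat s_i|\le\tau K .
\end{equation}
Add to $J$ an independent vector uniform on the centred unit cube. The sum has differential entropy $H(J)$. Its mean squared norm is at most $K^2(1+1/\tau)^2$, because $\E\|F\|^2\le K$. The Gaussian maximum entropy bound gives
\begin{equation}\label{HJ}
H(J)\le K^2\ln(9/\tau).
\end{equation}

Let $\Sigma=\hat F^2+\tau$. Let $\Sigma_+$ be obtained from $\Sigma$ by raising every eigenvalue below $\theta$ to $\theta$, and put $\Lambda=(\Sigma\Sigma_+^{-1})^{1/2}\preceq1$. These matrices commute and are functions of $J$. We realize the channel in stages:
\[
X'=UX+Z',\qquad \tilde X=X'\Lambda^{-1},\qquad \tilde Y=\tilde X+\tilde Z,\qquad Y=\tilde Y\Lambda+Z''.
\]
Given $(X,U,A)$, the three noises are independent and Gaussian. The first two are white, with variances $\tau$ and $N'$. The third has independent rows of covariance $N'(1-\Lambda^2)$. The joint law of $(X,U,A,Y,V)$ is unchanged.

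Given $(A,J)$ we have the Markov chain $(X,U)\to\tilde X\to\tilde Y\to Y\to V$. Given $J$ we have $A\to\tilde Y\to Y$. Therefore
\begin{align}
I(X;V|U,A)+I(A;Y)&\le2H(J)+I(\tilde X;V|A,J)+h(\tilde Y|J)-h(\tilde Y|A,J),\label{dp1}\\
I(\tilde Y;V|A,J)&\le I(Y,J;V|A)=I(Y;V|A).\label{dp2}
\end{align}

\emph{Input entropy.} Condition on $(X,A)$, and write $X=\sqrt n\,\Omega F$ with $\Omega^\dagger\Omega=1$. Let $\Gamma$ be an independent $n\times K$ standard complex Gaussian matrix, and put $W=\Gamma^\dagger\Gamma$. We compare two laws of $(U,W,X')$. The first is the true one. In the second, $U$ is Haar distributed and independent of $W$, and $X'=U\Omega W^{1/2}F+Z'$.

Under the second law, $U\Omega W^{1/2}$ is distributed as $\Gamma$. So $X'$ then has the Gaussian law $\mathcal{G}$ with independent rows of covariance $G+\tau$. Data processing and the chain rule give
\[
D(P_{X'|X,A}\|\mathcal{G})\le D(P_{U|X,A}\|\mathrm{Haar})+\frac{\E_W\|(\sqrt n-W^{1/2})F\|^2}{\tau}\le D(P_{U|X,A}\|\mathrm{Haar})+\frac{K\tr G}{\tau}.
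\]
The last step uses $(\sqrt n-W^{1/2})^2\preceq(W-n)^2/n$ and $\E(W-n)^2=nK$.

Under the true law the conditional mean of $X'^\dagger X'$ is $n(G+\tau)$, as it is under $\mathcal{G}$. The divergence on the left is therefore a difference of entropies. Averaging over $(X,A)$ gives
\[
h(X'|X,A)\ge d\ln\pi e+n\E\ln\det(G+\tau)-\kappa-K^2/\tau .
\]
The function $\ln(s^2+\tau)$ has Lipschitz constant $\tau^{-1/2}$. By Eq.~(\ref{HW}), $|\ln\det(G+\tau)-\ln\det\Sigma|\le K\sqrt\tau$. Also $K^2/\tau=d\sqrt\tau$. Put $\ell=K^{-1}\E\ln\det\Sigma_+$. Rescaling by $\Lambda^{-1}$ then yields
\begin{equation}\label{hin}
h(\tilde X|A,J)\ge h(\tilde X|A,X)\ge d(\ln\pi e+\ell-2\sqrt\tau)-\kappa .
\end{equation}

\emph{Output entropy.} Given $J$, compare $\tilde Y$ with the Gaussian law whose rows have covariance $\Sigma_++N'$. This gives
\[
h(\tilde Y|J)\le d\ln\pi e+n\E\ln\det(\Sigma_++N')+n\E\tr[M(F^2-\hat F^2)],
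\]
where $M=\Lambda^{-2}(\Sigma_++N')^{-1}$. The matrix $M$ commutes with $\hat F$, and $0\preceq M\preceq\Sigma^{-1}$. So $M$ and $M\hat F$ have operator norms at most $1/\tau$ and $1/(2\sqrt\tau)$. Expanding $F^2$ about $\hat F$ bounds the trace by
\[
\frac{\sqrt K\,\|F-\hat F\|}{\sqrt\tau}+\frac{\|F-\hat F\|^2}{\tau}\le2K\sqrt\tau .
\]
Thus
\begin{equation}\label{hout}
h(\tilde Y|J)\le d\ln\pi e+n\E\ln\det(\Sigma_++N_k)+2d\sqrt\tau .
\end{equation}

\emph{Conclusion.} Apply Eq.~(\ref{epi}) with $Q=(A,J)$. By Eqs.~(\ref{dp2}) and (\ref{hin}), the hypothesis on $\theta$, and concavity of the logarithm,
\begin{align*}
\frac{h(\tilde Y|A,J)-I(\tilde X;V|A,J)}{d}-\ln\pi e&\ge\ln\big(\theta e^{\ell-2\sqrt\tau}+N'\big)\\
&\ge\ln(\theta+N_k)+\lambda(\ell-2\sqrt\tau)+(1-\lambda)\ln\frac{N'}{N_k}.
\end{align*}
Insert this, Eq.~(\ref{HJ}) and Eq.~(\ref{hout}) into Eq.~(\ref{dp1}). The left side of Eq.~(\ref{spaneq}) is then at most
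\[
\frac1K\E\sum_if(\hat s_i^2+\tau)-\ln(\theta+N_k)+O(\sqrt\tau).
\]
By Eq.~(\ref{fprime}), $f(p)$ has Lipschitz constant at most $1/N_k$, and $f(s^2)$ at most $N_k^{-1/2}$. By Eq.~(\ref{HW}) we may therefore replace $\hat s_i^2+\tau$ by $p_i$ at a cost $O(\tau)$. Finally, $f(1)-\ln(\theta+N_k)=-\ln(\varepsilon_k+\rho_k\theta)$. \eop

The middle term of Eq.~(\ref{spaneq}) measures what could be gained from an \emph{uneven distribution of power}. We remove it in two ways. At high enough SNR an uneven distribution never helps.

\begin{lemma}\label{tangent}
If $\theta\le1/7$ and $N_k\le1/7$, the middle term of Eq.~(\ref{spaneq}) is not positive.
\end{lemma}

\emph{Proof.} For $p\le1$, the ratio
\[
\frac{f'(p)}{f'(1)}=\frac{(1-\theta/p)_+}{1-\theta}\cdot\frac{1+N_k}{p+N_k}
\]
is nonincreasing in $\theta$ and in $N_k$. Its integral over $[0,1]$ is thus at least the value for $\theta=N_k=1/7$, which is $\frac43\ln\frac{16}7>1$.

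By Eq.~(\ref{fprime}), $f'$ vanishes on $[0,\theta]$, rises to a single maximum and then decreases. The integral bound forces the maximum to lie below $p=1$. Consider $\psi(p)=f(1)+f'(1)(p-1)-f(p)$. It increases for $p\ge1$. On $[0,1]$ it first increases and then decreases, with $\psi(0)>0$ and $\psi(1)=0$. Hence $\psi\ge0$ everywhere. The claim follows from $f'(1)>0$ and $\E\sum_ip_i\le K$. \eop

For saturating regenerators we use instead that independent slots are nearly orthogonal outside a subspace of small dimension, provided $K$ is well chosen. Write $\ln_+p=\max\{\ln p,0\}$.

\begin{lemma}\label{gram}
Let the columns of $X$ be $K$ independent copies of a vector $x$ with $\|x\|^2\le n$. Let $\mu_j$ be the eigenvalues of $\E xx^\dagger/n$, and put $\omega(K)=\sum_j\min\{1/K,K\mu_j^2\}$. Then the eigenvalues $p_i$ of $X^\dagger X/n$ satisfy
\[
\frac1K\E\sum_i\ln_+p_i\le2\sqrt{\omega(K)},\qquad\text{and}\qquad\sum_{l\ge0}\omega(2^l)\le4 .
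\]
\end{lemma}

\emph{Proof.} Let $\Pi$ project onto the eigenvectors with $\mu_j>1/K$. Then $G_1=X^\dagger\Pi X/n$ has rank at most $K\omega$ and trace at most $K$. Let $G_2$ be the off-diagonal part of $X^\dagger(1-\Pi)X/n$. By independence,
\[
\E\|G_2\|^2=K(K-1)\sum_{\mu_j\le1/K}\mu_j^2\le K\omega .
\]
The diagonal part has entries at most $1$, so $X^\dagger X/n\preceq1+G_1+|G_2|$. Using $\ln(1+p)\le\sqrt p$, we get
\[
\sum_i\ln_+p_i\le\ln\det(1+G_1+|G_2|)\le\tr G_1^{1/2}+\tr|G_2|\le K\sqrt\omega+\sqrt K\|G_2\| .
\]
Taking expectations proves the first bound. For the second, two geometric series give $\sum_l\min\{2^{-l},2^l\mu_j^2\}\le4\mu_j$, and $\sum_j\mu_j\le1$. \eop

It remains to follow the two kinds of information \emph{along the whole line}.

\emph{Proof of Theorem~\ref{main}(ii).} Suppose the claim fails. Then there is a sequence of dimensions $n\to\infty$, numbers $\delta\to0$ with $\delta\ge1/n$, and designs $T$, for which the event $C(\bU,T)>C_*+\eta$ has probability above $e^{-\delta n^2}$. Either all the designs are saturating, or $\SNR\ge7$. From now on let $\bU$ have the Haar law conditioned on this event, so that
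\begin{equation}\label{cond}
D(P_{\bU}\|\mathrm{Haar})\le\delta n^2 .
\end{equation}
For each $\bU$ choose an input law that meets the power constraints and has $I(X_0;Y_R)>n(C_*+\eta)$. The pairs of matrices and laws with these properties form a Borel set. By the Jankov--von Neumann theorem \cite{Kechris}, the event is universally measurable and the choice can be made measurably outside a null set.

Use the line in $K$ slots, independently given $\bU$. Now $X_k$ and $Y_k$ are $n\times K$ matrices, and $d=nK$. We take $K$ to be a power of two in $[\delta^{2/3}n,\delta^{1/3}n]$. Then
\[
K/n\to0,\qquad \delta n^2/d\to0 .
\]
The number of such powers tends to infinity. For saturating designs, apply Lemma~\ref{gram} given $\bU$ to the output of each regenerator. The law of a single column does not depend on $K$. So one of these powers makes $\E\omega(K)\to0$ at all $R$ regenerators at once, and we choose it.

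Put $A_k=(U_k,\dots,U_R)$, with $A_{R+1}$ empty, and define
\[
I_k=I(X_k;Y_R|A_k),\qquad B_k=I(A_k;X_k),\qquad B_{R+1}=0 .
\]
Thus $B_k$ is what the signal knows about the mixing ahead of it. By construction $I_0>d(C_*+\eta)$. Data processing gives, for $k<R$,
\begin{equation}\label{mono}
I_k\le I(Y_k;Y_R|A_{k+1})\le I_{k+1},\qquad B_{k+1}\le I(A_{k+1};Y_k).
\end{equation}
For every $k$ we also have
\begin{equation}\label{trivial}
I_k+B_{k+1}\le I(X_k;Y_k|A_k)+I(A_k;Y_k)=I(U_kX_k;Y_k)\le-d\ln\varepsilon_k .
\end{equation}
In particular $I_0,\dots,I_R$ and $B_1,\dots,B_R$ are finite.

For $0<k<R$, apply Lemma~\ref{span} with $X=X_k$, $U=U_k$, $A=A_{k+1}$ and $V=Y_R$. By the chain rule and Eq.~(\ref{cond}),
\[
\kappa\le\E D(P_{A_k|X_k}\|\mathrm{Haar})=B_k+D(P_{A_k}\|\mathrm{Haar})\le B_k+\delta n^2 .
\]
By Eq.~(\ref{mono}) we may take $\theta=\exp[-(I_{k+1}+B_k+\delta n^2)/d]$. The middle term of Eq.~(\ref{spaneq}) is then at most $o(1)$ in both cases:
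\begin{itemize}
\item For saturating designs this follows from the choice of $K$, because $f(p)-f(1)\le\ln_+p$ by Eq.~(\ref{fprime}).
\item If $\SNR\ge7$, then $N_k\le1/7$ and $\theta\le e^{-I_0/d}\le q_*\le1/7$ by Eq.~(\ref{qsmall}). So Lemma~\ref{tangent} applies.
\end{itemize}

Pass to a subsequence along which $e^{-I_k/d}\to r_k$ for $0\le k\le R$ and $e^{-B_k/d}\to u_k$ for $1\le k\le R+1$. Set $u_0=r_{R+1}=0$. Use Lemma~\ref{span} on the inner spans and Eq.~(\ref{trivial}) on the two outer ones. In the limit,
\begin{equation}\label{rec}
r_ku_{k+1}\ge\varepsilon_k+\rho_kr_{k+1}u_k,\qquad 0\le k\le R .
\end{equation}
All these numbers lie in $[0,1]$, and $r_0\ge r_1\ge\dots\ge r_R$. By Eq.~(\ref{rec}), all of them except $u_0$ and $r_{R+1}$ are positive.

For $k>m$, divide Eq.~(\ref{rec}) by $u_ku_{k+1}\le1$. For $k<m$, multiply it by $r_0^2/(r_kr_{k+1})\ge1$. The results are
\[
\frac{r_k}{u_k}\ge\varepsilon_k+\rho_k\frac{r_{k+1}}{u_{k+1}}\quad(k>m),\qquad
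\frac{r_0^2u_{k+1}}{r_{k+1}}\ge\varepsilon_k+\rho_k\frac{r_0^2u_k}{r_k}\quad(k<m).
\]
Iterate the first from the receiver and the second from the transmitter. This gives
\[
\frac{r_{m+1}}{u_{m+1}}\ge1-b_m,\qquad \frac{r_0^2u_m}{r_m}\ge1-a_m .
\]
Finally, multiply Eq.~(\ref{rec}) for $k=m$ by $r_0^2/(r_mu_{m+1})\ge r_0$. We obtain
\[
r_0^2\ge\varepsilon_mr_0+\rho_m(1-a_m)(1-b_m).
\]
So $\Phi_m(r_0)\ge0$ with $r_0>0$, and hence $r_0\ge q_*$. But $I_0>d(C_*+\eta)$ gives $r_0\le e^{-\eta}q_*$, a contradiction. \eop

In summary, Eq.~(\ref{Cstar}) is the many-mode capacity of a randomly mixed regenerative line whose regenerators hold $o(n^2)$ bits about the mixing, provided that they saturate or that $\SNR\ge7$. Two nonlinear elements at the centre of the line attain it, and further ones add nothing. A gain that grows with the number of regenerators, as found in \cite{ST13,ST14} without mixing, requires a description of the fibre as long as that of a full mode equalizer, up to a constant factor.

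Our results are asymptotic in $n$ at fixed $R$, and we have not estimated the constants $c$ and $n_0$. They do not cover non-saturating regenerators at $\SNR<7$, regenerators with memory across time slots, or structured mixing such as chromatic dispersion.

\end{document}
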